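# On the game $p$-Laplacian on sparse random non-local graphs: continuum limit with a fixed number of neighbours and renormalization of the exponent

Claude

*Autonomous unpublished manuscript*

The game $p$-Laplacian on a graph combines the mean of the neighbouring values with their median ($p<2$) or their midrange ($p>2$). We determine its continuum limit on a random graph in which the number of neighbours does not grow. Each of $n$ evenly spread points in dimension $d\ge2$ is linked, with unit weight, to $k\ge 3$ points chosen at random in a window of radius $\varepsilon$. Here $k$ is fixed and $n^{-a}\le\varepsilon\le(\ln n)^{-1/a}$ for a small $a>0$. For continuous data and domains with the exterior ball property, we prove that the solution of the Dirichlet problem converges uniformly, in probability, to a $q$-harmonic function, with a new exponent $q=q(p,k,d)$. This holds for $1<p<\infty$ on the directed graph and for $4(k-1)/(3k-4)<p<\infty$ on the symmetrized graph. Directed graphs produce every $q\in(1,\infty)$ with some finite $k$. For fixed $p>2$ and large $d$, the exponent is $O(\ln k)$, whereas the exponent predicted by Taylor expansion grows linearly in $d$.

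**Key words:** Game $p$-Laplacian, non-local graphs, median filter, stochastic homogenization, Tug-of-War games

## 1 Introduction

### 1.1 Introduction and motivations

The game $p$-Laplacian comes from Tug-of-War with noise [20], and it has monotone discretizations on grids and graphs [16, 17]. Elmoataz, Desquesnes and Toutain [9] defined it on weighted graphs through the mean, the median and the midrange, and applied it to segmentation, inpainting and classification. They relate it to the continuous operator by expansions on grids and on full balls or spheres. Their non-local experiments, however, use sparse graphs. A pixel keeps its $k$ most similar pixels in a large search window, and a data point keeps $k=10$ neighbours. This raises the question of which equation such an algorithm solves.

The known continuum limits of the game operator use growing degrees. Calder [6] treats random geometric graphs of radius $\varepsilon$ under the condition $n\varepsilon^{\max(d+4,3d/2)}\gg\ln n$; see also [13] and the survey [7]. Much sparser graphs can be handled for $p=2$, using the energy [2], and for $p=\infty$, using the graph distance [5]. The variational $p$-Laplacian on sparse graphs of diverging degree is studied in [8]. For the game operator with $p\ne2,\infty$, neither an energy nor a distance is available. To our knowledge, no continuum limit on random graphs of bounded average degree has been proved for it.

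In this paper, we answer the question for an idealization of the non-local graphs of [9], in which the $k$ retained pixels are chosen at random in the window. Pointwise consistency fails on these graphs: on a smooth function the operator is of size $\varepsilon$, while the second-order term is of size $\varepsilon^2$. We prove that, for sufficiently wide windows and in the ranges of $p$ given above, the limit is nevertheless exactly a $q$-Laplace equation. The exponent is determined by a cell problem on a random tree. In particular, every $q$-Laplace equation with $1<q<\infty$ has a convergent monotone scheme that reads a bounded number of values at each node.

The linearizations of the operator are non-reversible, depend on the solution, and have drifts of order one. Our main tools are therefore two estimates that hold for *all* products of such kernels: a barrier for small sets, which replaces the Alexandrov–Bakelman–Pucci estimate, and a uniform ergodic theorem.

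Several ideas are borrowed. We use perturbed test functions [10], half-relaxed limits [4], and the environment seen from the particle [19]. The combination of a Lyapunov function with a minorization follows Harris' theorem as presented in [12]. Enlarging a small set until sparsity stops the process is a familiar device in random graph theory [15]. Related controlled walks on expanders are studied in [3, 18].

### 1.2 Game $p$-Laplacian

Where $\nabla f\neq0$, set $\Delta_\infty^Nf=|\nabla f|^{-2}\,\nabla f\cdot D^2f\,\nabla f$. A function is $q$-harmonic if it is a continuous weak solution of $\operatorname{div}(|\nabla f|^{q-2}\nabla f)=0$. In non-divergence form, this equation is
$$\Delta f+(q-2)\Delta^N_\infty f=0. \tag{1.1}$$

We use the following results of [14], valid for $1<q<\infty$. Define viscosity sub- and supersolutions of (1.1) using only test functions whose gradient is non-zero at the contact point. Then the viscosity solutions are the $q$-harmonic functions. Moreover, bounded semicontinuous sub- and supersolutions satisfy the comparison principle on bounded domains.

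On a full ball of radius $\varepsilon$, the mean, the midrange and the median of $f$ exceed its central value, to leading order, by
$$\frac{\varepsilon^2}{2(d+2)}\Delta f,\qquad \frac{\varepsilon^2}{2}\Delta^N_\infty f,\qquad \frac{\varepsilon^2}{2(d+1)}(\Delta f-\Delta_\infty^Nf).$$
With the coefficients of [9], recalled in (2.1), this predicts (1.1) with the exponent
$$q_\infty(p,d)=\begin{cases}2+\dfrac{(d+2)(p-2)}{2}& \text{for } p\ge2,\\[2mm] 1+\dfrac{2(d+1)(p-1)}{dp+2}&\text{for } 1<p\le2.\end{cases} \tag{1.2}$$

### 1.3 Paper organization

Section 2 gives the definitions and states the two theorems. Section 3 proves the estimates for walks on sparse graphs. Section 4 solves the cell problem and defines $q$. Section 5 proves the theorems, and Section 6 concludes.

## 2 Game $p$-Laplacian on sparse non-local graphs

### 2.1 Notations

In all our graphs, each vertex sends arcs to $k\ge3$ distinct other vertices. In the *directed* case, $N(x)$ is the set of heads of the arcs leaving $x$. In the *symmetric* case, $N(x)$ is the set of vertices joined to $x$ by an arc in either direction. The number of arcs with both ends in $S$ is $\operatorname{arc}(S)$. On a finite graph, $\langle f\rangle$ is the average of $f$ over all vertices. We write w.h.p. for "with probability tending to one".

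Let $\beta=2/p$ for $p\ge2$ and $\beta=2(p-1)/p$ for $1<p<2$, and let $\alpha=1-\beta$. For unit weights, the operator of [9] is $\Delta^N_{G,p}f=\mathrm{NLA}(f)-f$, where
$$\mathrm{NLA}(f)(x)=\beta\operatorname*{mean}_{N(x)}f+\alpha\begin{cases}\frac12\big(\max_{N(x)}f+\min_{N(x)}f\big)&\text{for }p\ge2,\\ \operatorname*{median}_{N(x)}f&\text{for }p<2.\end{cases} \tag{2.1}$$
The median of an even number of values is the average of the two middle ones. We assume throughout that
$$1<p<\infty\ \text{ (directed case)},\qquad \frac{4(k-1)}{3k-4}<p<\infty\ \text{ (symmetric case)}. \tag{2.2}$$
The second range contains $(8/5,\infty)$ for every $k\ge3$.

### 2.2 Graph construction and main results

Let $d\ge2$ and let $V_n$ be a set of $n$ points of the torus $\mathbb T^d$. We assume that $V_n$ is *evenly spread*: the torus can be partitioned into cells of volume $1/n$, one for each $x\in V_n$, each lying within distance $n^{-1/(2d)}$ of its point. For large $n$, this holds for regular pixel grids, and almost surely for independent uniform samples [11].

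The window of $x$ is $\mathcal W(x)=\{y\in V_n:0<|y-x|\le\varepsilon\}$, where $\varepsilon=\varepsilon_n$. In the graph $G_n$, each vertex independently sends arcs to a uniformly chosen $k$-element subset of its window.

Let $\Omega$ be a domain with $\overline\Omega\subset(0,1)^d$ that has an exterior ball at every boundary point. Given $g\in C(\mathbb T^d)$, consider
$$\begin{cases}\Delta^N_{G_n,p}f_n=0&\text{in }V_n\cap\Omega,\\ f_n=g&\text{in }V_n\setminus\Omega.\end{cases} \tag{2.3}$$

**Theorem 1** *Fix $d\ge2$, $k\ge3$, the directed or the symmetric case, and $p$ as in (2.2). There exist $q\in(1,\infty)$ and $a,\eta>0$, depending only on these choices, with the following property. Suppose that $V_n$ is evenly spread and that*
$$n^{-a}\le\varepsilon\le(\ln n)^{-1/a}. \tag{2.4}$$
*Then w.h.p. (2.3) has a unique solution $f_n$, and iterating $\mathrm{NLA}$ in $V_n\cap\Omega$ converges to it. Moreover,*
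$$\max_{V_n\cap\Omega}|f_n-f|\to0\quad\text{in probability},$$
*where $f\in C(\overline\Omega)$ is the $q$-harmonic function equal to $g$ on $\partial\Omega$. If $g$ is $C^3$ and $q$-harmonic with $\nabla g\ne0$ near $\overline\Omega$, the error is w.h.p. at most $\varepsilon^\eta$.*

The exponent $q=q(p,k,d)$ is defined in (4.10).

**Theorem 2** *Let $d\ge 2$ and $k\ge3$.*

1. *On the range (2.2), $q$ is continuous in $p$, and $q(2,k,d)=2$.*
2. *As $k\to\infty$, $q(p,k,d)\to q_\infty(p,d)$, for $1<p<\infty$ in the directed case and for $2\le p<\infty$ in the symmetric case. Hence any given exponent in $(1,\infty)$, respectively $[2,\infty)$, equals $q(p,k,d)$ for some $p$ once $k$ is large enough.*
3. *For $2\le p<\infty$ there is $C_p$, depending only on $p$, such that in both cases $q(p,k,d)\le C_p\ln k$ whenever $d\ge C_p\ln k$.*

By part 3, $q\neq q_\infty$ when $p>2$ and $d$ is large. For example, if $p\ge4$, then (1.2) predicts $q>d$ in every dimension. This is the regime in which points have positive capacity, and it motivates the use of the $p$-Laplacian in learning [6]. At fixed $p$, our graphs can reach it only if $k$ is exponentially large in $d$.

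### 2.3 Admissible kernels

We work with $T=I+\frac12\Delta^N_{G,p}$. By (2.2), we can fix $\theta\ge1/3$ with
$$\theta\ge\beta/k+\alpha/2\quad(p\ge2),\qquad\theta\ge\beta/k+\alpha\quad(p<2),$$
such that $\theta<1$ in the directed case and $\theta<1/2$ in the symmetric case.

A kernel is *admissible* if it equals $\frac12(I+A')$, where each $A'(x,\cdot)$ is a probability on $N(x)$ with
$$\beta/|N(x)|\le A'(x,y)\le\theta\qquad(y\in N(x)).$$
Let $\mathcal Mf(x)$ be the maximum of $Af(x)$ over admissible $A$. The operator $\mathcal M$ is monotone and sublinear, and $\mathcal M^tf=\max A_t\cdots A_1f$.

Formula (2.1) is a weighted sum of the ordered neighbouring values. Let $A[f]$ be the admissible kernel for which $A'$ gives each neighbour the weight of its rank, tied neighbours sharing their weights equally. Put $A[f,h]=\int_0^1A[h+z(f-h)]\,dz$. Since $T$ is piecewise linear and the weights are symmetric,
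$$Tf=A[f]f,\qquad Tf-Th=A[f,h](f-h),\qquad A[-f,-h]=A[f,h]. \tag{2.5}$$
Thus $T$ is odd, monotone and non-expansive in the maximum norm, and it commutes with adding constants.

A constant is *structural* if it depends only on $\beta$, $\theta$ and the case considered. Such constants can be chosen locally uniformly in $p$. They can be chosen independently of $k$ in the directed case, and for $p\ge2$ in the symmetric case.

## 3 Admissible walks on sparse graphs

All constants $c,C$ in this section are structural.

### 3.1 Small sets span few arcs

Given $1\le m\le n$, put $L(S)=\log_k(m/|S|)$, with $L(\emptyset)=\infty$. A graph on $n$ vertices is *$m$-sparse* if
$$\operatorname{arc}(S)\le\big(1+20/L(S)\big)|S|\qquad\text{whenever }0<|S|<m. \tag{3.1}$$

**Lemma 3.1** *Let each vertex independently choose a uniform $k$-element subset of a set $\mathcal W(x)\not\ni x$. Suppose that $y\in\mathcal W(x)\Leftrightarrow x\in\mathcal W(y)$ and that $n^{3/4}\le n_0\le|\mathcal W(x)|\le2n_0$. Then w.h.p. the graph is $m$-sparse with $m=n_0/(10k)$.*

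**Proof** If a set violates (3.1), so does one of its connected components. Let this component have $s$ vertices. Put $L'=\ln(m/s)$ and $i=\lfloor20s\ln k/L'\rfloor+1$. The component contains a spanning tree and $i+1$ further arcs.

Any $j$ given arcs are all present with probability at most $(k/n_0)^j$. Counting roots, tree shapes, orientations and embeddings, the expected number of such subgraphs is at most
$$n\,8^s(2n_0)^{s-1}\binom{s^2}{i+1}\Big(\frac k{n_0}\Big)^{s+i}\le n(16k)^s\Big(\frac{eks^2}{(i+1)n_0}\Big)^{i+1}.$$
The last fraction is at most $\frac e{10}L'e^{-L'}\le e^{-0.9L'}$, and $0.9(i+1)\ge1.5+0.3i$. The expectation is therefore at most $n(s/m)^{3/2}(16k^{-5})^s$. The sum over $s$ is $O(nm^{-3/2})=o(1)$. □

### 3.2 A barrier for small sets

**Proposition 3.2** *There are structural $\lambda,c_0\in(0,1)$ and $C$ such that the following holds with $\gamma=c_0/\ln k$. For every vertex set $S$ in an $m$-sparse graph, there is a function $B$ with $1_S\le B\le4m$ and*
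$$\mathcal MB\le(1-\lambda)B+\lambda\delta,\qquad\langle B\rangle\le\delta, \tag{3.2}$$
*where $\delta=C(|S|/m)^\gamma$. In particular,*
$$\mathcal M^t1_S\le4m(1-\lambda)^t+C(|S|/m)^\gamma. \tag{3.3}$$

**Proof** Write $L=L(S)$, so that $\delta=Ce^{-c_0L}$. If $S=\emptyset$ take $B=0$, and if $L<400$ take $B=1$. Otherwise let $\ell=\lfloor L/250\rfloor$. Every set $U$ with $|U|\le5\ell|S|$ has $L(U)\ge L/2$, so
$$\operatorname{arc}(U)\le(1+40/L)|U|\le\min\{1.1|U|,\ |U|+0.8|S|\}. \tag{3.4}$$

*Step 1: closure.* Start from $U=S$. As long as there is a set $D$ disjoint from $U$ with
$$|D|\le2\ell,\qquad\operatorname{arc}(U\cup D)\ge\operatorname{arc}(U)+|D|+1, \tag{3.5}$$
add to $U$ an inclusion-minimal such set. After $i$ additions, $|U|\le|S|+2\ell i$ and $\operatorname{arc}(U)\ge|U|-|S|+i$. By (3.4), the process stops before $i=2|S|$. From now on $U$ denotes the final set.

By minimality, each vertex of $U\setminus S$ meets at least two arcs inside $U$. If $n_3$ vertices meet at least three, then $2(|U|-|S|)+n_3\le2\operatorname{arc}(U)$. Hence $n_3\le4|S|$.

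*Step 2: outside $U$.* Let $\varrho(x)$ be the least number of steps to a neighbour needed to go from $x$ to $U$. When $0<\varrho(x)<\infty$, choose a *parent* of $x$ in $N(x)$ at which $\varrho$ is smaller by one.

Let $1\le\varrho(x)\le\ell$, and let $y\in N(x)$ differ from the parent. We claim that $\varrho(y)=\varrho(x)+1$ in the symmetric case, and $\varrho(y)>\ell$ in the directed case. If not, let $D$ consist of the vertices outside $U$ on the chains of parents starting at $x$ and at $y$. Their $|D|$ parent arcs and the arc joining $x$ and $y$ are distinct. So $D$ satisfies (3.5), which is impossible.

Define $b=\kappa^{\varrho}$ outside $U$, where $\kappa=\sqrt{\theta/(1-\theta)}$ in the symmetric case and $\kappa=\sqrt\theta$ in the directed case. Note that $1/2<\kappa<1$. Put $\rho=2\sqrt{\theta(1-\theta)}$ and $\rho=\sqrt\theta$, respectively, so that $\rho<1$. For any extension of $b$ to $U$ with values in $[0,1]$, the claim gives
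$$A'b\le\rho b+\kappa^\ell\qquad\text{outside }U. \tag{3.6}$$

To bound $\langle b\rangle$, use the symmetric distance to $U$, which is at most $\varrho$. By the symmetric claim, the number of vertices at distance $j$ at least doubles from $j$ to $j+1$, for $1\le j<\ell$. It is therefore at most $2^{j-\ell}n$, and
$$\langle b\rangle\le|U|/n+(\ell+1)\kappa^\ell\le Ce^{-c_0L}. \tag{3.7}$$
This fixes $c_0$, in terms of $\kappa$ only.

*Step 3: inside $U$.* Put $U_0=U$ and
$$U_{i+1}=\{x\in U_i:|N(x)\cap U_i|>\tfrac23|N(x)|\}.$$
Then $|U_1|\le n_3\le4|S|$. Let $U_i^\circ$ be the set of vertices of $U_i$ that meet an arc inside $U_i$. By (3.4),
$$|U_i^\circ|+\lfloor2k/3\rfloor\,|U_{i+1}|\le2\operatorname{arc}(U_i^\circ)\le2.2|U_i^\circ|.$$
Hence $|U_{i+1}|\le k^{-1/3}|U_i|$. Fix a structural integer $J$ such that $J'=(J-7)/3$ satisfies $J'\ge1$ and $e^{-c_0J'}\le1/4$. The set $S'=U_J$ then has $L(S')\ge L+J'$.

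Define $b=1$ on $S'$, and $b=1-(1-\kappa)(\beta/6)^{i+1}$ on $U_i\setminus U_{i+1}$ for $i<J$. From $x\in U_i\setminus U_{i+1}$, the kernel $A'$ sends mass at least $\beta/3$ outside $U_i$, where $b\le1-(1-\kappa)(\beta/6)^i$. Thus $A'b(x)\le b(x)-(1-\kappa)(\beta/6)^{J}$. Together with (3.6), this gives a structural $\lambda_0\in(0,1)$ such that
$$0\le b\le1,\qquad b\ge\tfrac12\ \text{on }S,\qquad\mathcal Mb\le b-\lambda_0b\,1_{V\setminus S'}+Ce^{-c_0L}. \tag{3.8}$$

*Step 4: summation over scales.* Put $S_0=S$ and $S_{i+1}=(S_i)'$, until the empty set is reached. Let $b_i$ be the function built from $S_i$, and let $B=\sum_i2^{i+1}b_i$. Since $|S_i|\le3^{-i}m$, we have $1_S\le B\le4m$. By the choice of $J$, the bounds (3.7) and the errors in (3.8), weighted by $2^{i+1}$, sum to at most $Ce^{-c_0L}$.

Fix $x$. The term $-\lambda_0b_i(x)$ is missing from (3.8) only if $x\in S_{i+1}$. If this happens for some $i$, let $j$ be the largest index with $x\in S_j$. All missing terms have $i<j$, and
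$$\sum_{i<j}2^{i+1}b_i(x)\le2^{j+1}\le2\cdot2^{j+1}b_j(x).$$
The remaining indices therefore contribute at least $B(x)/3$. This proves (3.2) with $\lambda=\lambda_0/3$, and (3.3) follows by iteration. □

### 3.3 Uniform ergodicity

Let $H_n$ be the auxiliary graph in which each of $n$ vertices chooses $k$ of *all* the other vertices. Lemma 3.1 applies with $n_0=n-1$.

**Lemma 3.3** *For a vertex set $F$ of $H_n$, let $F'$ be the set of $x\in F$ that send more than $0.99k$ arcs into $F$. W.h.p., $|F'|\le k^{-1/100}|F|$ for all $F$ with $|F|\le n/2$.*

**Proof** Let $|F|=s$ and $z=s/n\le1/2$. There are at most $z^{-2s}$ such sets. We use $\binom j{\lfloor j/20\rfloor}\le2^{0.3j}\le z^{-0.3j}$.

If $k\le100$, the vertices of $F'$ send all their arcs into $F$. So $|F'|\ge0.95s$ has probability at most $z^{-0.3s}z^{2.85s}$.

If $k>100$, each $x\in F$ lies in $F'$ independently, with probability at most $z^{k/2}$. So $|F'|\ge8s/k$ has probability at most $2^sz^{4s}\le z^{3s}$.

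In both cases the threshold is at most $k^{-1/100}s$, and the union bound is at most $\sum_{1\le s\le n/2}(s/n)^{s/2}=o(1)$. □

**Proposition 3.4** *W.h.p. the following holds on $H_n$. For all vertex sets $S$, all $s,t\ge0$ and all admissible $A_1,\dots,A_t$, the function $h=A_t\cdots A_11_S$ satisfies*
$$\big\langle\mathcal M^s|h-\langle h\rangle|\big\rangle\le Ce^{-ct}(|S|/n)^\gamma. \tag{3.9}$$

**Proof** Let $\|f\|_*$ be the least $\delta$ for which some $B\ge|f|$ satisfies (3.2). This is a norm, it is monotone in $|f|$, and $\|f\|_*\le\|f\|_\infty$. Since $k^\gamma=e^{c_0}$, Proposition 3.2 gives $\|1_S\|_*\le C(|S|/n)^\gamma$.

For such $B$ and $\delta$,
$$\mathcal M^j|f|\le(1-\lambda)^jB+\big(1-(1-\lambda)^j\big)\delta,$$
and the right side again satisfies (3.2). Hence $\langle\mathcal M^j|f|\rangle\le\|f\|_*$, admissible kernels do not increase $\|\cdot\|_*$, and we can write
$$A_j\cdots A_1f=f^{(1)}+f^{(2)},\qquad\|f^{(1)}\|_\infty\le\|f\|_*,\quad\|f^{(2)}\|_*\le(1-\lambda)^j\|f\|_*. \tag{3.10}$$

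We next reduce the oscillation of a bounded function. Let $0\le f\le1$. Replacing $f$ by $1-f$ if necessary, we may assume that $F_0=\{f<1/2\}$ has at most $n/2$ vertices. For a constant $D_0\ge3$, let $V^+=\{x:|N(x)|>D_0k\}$. The empirical law of the in-degrees tends to the Poisson law of mean $k$, so w.h.p. $|V^+|\le k^{3-D_0}n$.

Put $F_{i+1}=F_i'\cup(F_i\cap V^+)$. By Lemma 3.3,
$$|F_i|/n\le k^{-i/100}+100k^{3-D_0}.$$
We can therefore fix structural $D_0$ and $i_0$ such that $\|1_{F_{i_0}}\|_*\le1/4$.

From any $x\notin F_{i+1}$, an admissible kernel sends mass at least $\beta/(200D_0)$ outside $F_i$. (For $x\notin F_i$, use the mass $1/2$ that stays at $x$.) Thus $\tilde f=A_{i_0}\cdots A_1f$ is at least a structural $c_1>0$ outside $F_{i_0}$, and
$$\Big\|\tilde f-\frac{1+c_1}2\Big\|_*\le\frac{1-c_1}2+c_1\|1_{F_{i_0}}\|_*\le\frac12\Big(1-\frac{c_1}2\Big).$$

Apply this, after an affine change, to $f^{(1)}$ in (3.10), with $j$ such that $(1-\lambda)^j\le c_1/4$. It follows that every product of $i_0+j$ admissible kernels contracts the seminorm $\inf_{z\in\mathbb R}\|f-z\|_*$ by the factor $1-c_1/4$. Since $|\langle h\rangle-z|\le\|h-z\|_*$, this proves (3.9). □

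## 4 The cell problem

### 4.1 The limiting tree

Attach to each arc of $H_n$ an independent *mark*, uniform in the unit ball of $\mathbb R^d$. The marked graph converges locally, in probability, to the following tree with root $o$. Every vertex has $k$ outgoing arcs in total. It also receives arcs from an independent Poisson($k$) number of children. The marks $h_e$ are independent and uniform. Define positions by $X(o)=0$ and $X(y)-X(x)=h_e$ for each arc $e=(x,y)$.

A *field* is a measurable function $f$ of the rooted marked tree, and $f(x)$ is its value when the root is moved to $x$. Kernels on the tree are admissible and depend on the marked tree in the same way. Probabilities and expectations refer to the value at $o$. The position $X$ is not a field, but $(A-I)X$ is a field bounded by one.

Let $\mathcal B_j$ be the ball of radius $j$ about $o$, with orientations ignored. The mass transport principle [1] and the Cauchy–Schwarz inequality give
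$$\mathbb E\sum_{x\in\mathcal B_j}|f(x)|=\mathbb E\big(|\mathcal B_j|\,|f|\big)\le C(k)^j\|f\|_{L^2}. \tag{4.1}$$

For $r\ge1$, define
$$\|f\|_{(r)}=\sup_{s\ge0}\big(\mathbb E\,\mathcal M^s|f|^r\big)^{1/r},\qquad[f]_r=\int_0^\infty\mathbb P(|f|>z)^{\gamma/r}\,dz.$$
The first is a norm that dominates the $L^r$ norm. The second is at most $2\|f\|_{L^{2r/\gamma}}$.

**Proposition 4.1** *Let $[f]_r<\infty$ and $h=A_t\cdots A_1f$. With structural constants,*
$$\|h-\mathbb Eh\|_{(r)}\le Ce^{-ct/r}[f]_r,\qquad\|f\|_{(r)}\le C[f]_r. \tag{4.2}$$

**Proof** First suppose that $f$ is an indicator, and that $f$ and the kernels depend only on a ball of fixed radius. Evaluate them on the marked graph $H_n$, with arbitrary admissible choices where that ball is not a tree. Empirical averages of bounded local functions converge in probability to their expectations on the tree. So (3.9) gives, for every $s$,
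$$\mathbb E\,\mathcal M^s|h-\mathbb Eh|\le Ce^{-ct}\,\mathbb P(f=1)^\gamma.$$

A general indicator is a limit in probability of local ones. A general kernel is the limit of its conditional expectations given balls of increasing radius, and these are admissible by convexity. For fixed $s$ and $t$, the inequality passes to the limit by (4.1) and bounded convergence.

As $|h-\mathbb Eh|\le1$, the first estimate follows for indicators and every $r$. For general $f$, write $f=\int_0^\infty(1_{f>z}-1_{f<-z})\,dz$ and use Minkowski's inequality. The second estimate follows from the case $t=0$. □

Let $\mathcal F$ be the algebra of fields with all moments finite. By (4.2), kernels map $\mathcal F$ into itself. We call a field or kernel *odd* or *even* according to its behaviour when all marks change sign. Odd integrable fields have mean zero, and even kernels preserve oddness.

### 4.2 The corrector

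For $\xi\in\mathbb R^d$, define the odd fields
$$\chi_t(\xi)=T^t(\xi\cdot X)-\xi\cdot X.$$

**Lemma 4.2** *We have $|\chi_{t+1}(\xi)-\chi_t(\xi)|\le|\xi|$ and $|\chi_t(\xi+\zeta)-\chi_t(\xi)|\le t|\zeta|$. Almost surely, $\chi_t(\xi)$ converges to an odd field $\chi(\xi)$, and $u=\xi\cdot X+\chi(\xi)$ satisfies $Tu=u$. Moreover, for $t\ge0$,*
$$\|\chi(\xi)-\chi_t(\xi)\|_{(r)}\le C_re^{-ct/r}[\chi_1(\xi)]_r,\qquad\|\chi(\xi+\zeta)-\chi(\xi)\|_{(r)}\le C_r|\zeta|, \tag{4.3}$$
*where $C_r$ is structural for each $r$.*

**Proof** By (2.5), $\chi_{t+1}-\chi_t=A_t\cdots A_1\chi_1$ with even kernels, and $|\chi_1|\le|\xi|$. This difference is odd, so (4.2) bounds its norm by $Ce^{-ct/r}[\chi_1]_r$. Summing gives the convergence and the first estimate in (4.3). Letting $t\to\infty$ gives $Tu=u$.

The difference $D_t=\chi_t(\xi+\zeta)-\chi_t(\xi)$ satisfies
$$D_{t+1}=\tilde A_tD_t+(\tilde A_t-I)(\zeta\cdot X)$$
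with even kernels $\tilde A_t$. Each source term is odd and bounded by $|\zeta|$. Expanding the recursion gives $|D_t|\le t|\zeta|$. Applying (4.2) to each term gives $\|D_t\|_{(r)}\le C_r|\zeta|$. □

From now on, constants may depend on $p,k,d$ unless they are called structural. The corrector is homogeneous of degree one in $\xi$, and we take $|\xi|=1$ until Section 4.4. Let $\mathfrak g$ be the least value of $|u(y)-u(y')|$ over distinct $y,y'\in N(o)$.

**Lemma 4.3** $\mathbb P(\mathfrak g\le z)\le Cz$ *for all $z>0$.*

**Proof** Fix the unmarked tree and distinct $y,y'\in N(o)$. Let $Y$ be the component containing $y$ after the arc between $o$ and $y$ is removed. Fix all marks except for the coordinate $\tau=\xi\cdot X(y)$. Changing $\tau$ adds a multiple of $1_Y$ to $\xi\cdot X$. Hence, for $\tau>\tau'$ outside a null set,
$$w=\frac{u^\tau-u^{\tau'}}{\tau-\tau'}=\lim_{t\to\infty}A_t\cdots A_11_Y,\qquad w=A[u^\tau,u^{\tau'}]\,w,$$
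with admissible $A_i$.

In the directed case, $w(y)=1$ and $w(y')=0$.

In the symmetric case, put $\vartheta=\theta/(1-\theta)<1$. For any subtree $Y'$, the function $v=\vartheta^{\operatorname{dist}(\cdot,Y')}$ satisfies $\mathcal Mv\le v$. Taking for $Y'$ the set $Y$ and then its complement, we get
$$0\le w\le\vartheta^{\operatorname{dist}(\cdot,Y)},\qquad w(y)\ge1-\vartheta.$$
In particular $w$ tends to zero at infinity outside $Y$. The maximum principle then gives $w\le w(y)\,\vartheta^{\operatorname{dist}(\cdot,y)}$ outside $Y$. Therefore $w(y)-w(y')\ge(1-\vartheta)^2$.

In both cases, the set of $\tau$ with $|u(y)-u(y')|\le z$ has measure at most $Cz$. The marks have bounded density and $\mathbb E|N(o)|^2<\infty$. We conclude by Fubini's theorem and a sum over pairs. □

### 4.3 The effective operator

Let $A=A[u]$. This kernel is even and $Au=u$. Let $Z_t$ be the Markov chain with kernel $A$ started at $o$. For $p>2$, it is the lazy Tug-of-War token when the players move to the maximum and the minimum of $u$.

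By (4.2), the limit $\mu(f)=\lim_t\mathbb EA^tf$ exists for $f\in\mathcal F$. The functional $\mu$ is linear and positive, and
$$\mathbb E|A^tf-\mu(f)|\le Ce^{-ct}[f]_1,\qquad\mu(Af)=\mu(f),\qquad\mu(|f|^r)\le\|f\|_{(r)}^r. \tag{4.4}$$
If $f\in\mathcal F$ is odd, then $f=\sum_{t\ge0}A^t(I-A)f$. Hence
$$\mathbb E|f|\le C\|(A-I)f\|_{L^{2/\gamma}}\qquad\text{for odd }f\in\mathcal F. \tag{4.5}$$

The series $\phi=\sum_{t\ge0}A^t(A-I)X$ defines an odd vector field with components in $\mathcal F$. The coordinates $\Phi=X+\phi$ satisfy $A\Phi=\Phi$. By (4.5), $\xi\cdot\phi=\chi(\xi)$, so that $\xi\cdot\Phi=u$.

**Lemma 4.4** *For $|\zeta|\le1$, we have $\mathbb E|\chi(\xi+\zeta)-\chi(\xi)-\zeta\cdot\phi|\le C|\zeta|^{1+\gamma/8}$.*

**Proof** Let $R$ be the odd field to be estimated, and put $w=\zeta\cdot\Phi+R$. Then $u+w$ is the fixed point of $T$ with slope $\xi+\zeta$. By (4.1) and (4.3), the oscillation $\omega=\max_{y\in N(o)}|w(y)-w(o)|$ is $O(|\zeta|)$ in every $L^r$.

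If $\mathfrak g>2\omega$, then $u$ and $u+w$ order $N(o)$ in the same way, and so $(A-I)w(o)=0$. Thus
$$|(A-I)R|=|(A-I)w|\le\omega\,1_{\mathfrak g\le2\omega}.$$
By Lemma 4.3 and Markov's inequality,
$$\mathbb P(\mathfrak g\le2\omega)\le\mathbb P(\mathfrak g\le|\zeta|^{1/2})+\mathbb P(2\omega\ge|\zeta|^{1/2})\le C|\zeta|^{1/2}.$$
The Cauchy–Schwarz inequality and (4.5) finish the proof. □

Define
$$\Gamma=\sum_yA(o,y)\big(\Phi(y)-\Phi(o)\big)^{\otimes2},\qquad\Sigma(\xi)=\mu(\Gamma). \tag{4.6}$$
The process $\Phi(Z_t)$ is a martingale, and $\mathbb E|\phi(Z_t)|^2\le\|\phi\|_{(2)}^2$. With (4.4), this gives
$$\Sigma(\xi)=t^{-1}\,\mathbb E\,X(Z_t)^{\otimes2}+O(t^{-1/2}), \tag{4.7}$$
locally uniformly in $p$. The law of the marks is invariant under orthogonal maps, so
$$\Sigma(\xi)=\sigma_\parallel^2\,\xi\otimes\xi+\sigma_\perp^2(I-\xi\otimes\xi),$$
with numbers $\sigma_\parallel,\sigma_\perp\ge0$ independent of $\xi$.

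**Lemma 4.5** *Both $\sigma_\parallel$ and $\sigma_\perp$ are positive.*

**Proof** At most one neighbour $y$ has $|u(y)-u(o)|<\mathfrak g/2$. Hence $\xi\cdot\Gamma\xi\ge\beta\mathfrak g^2/12$. By (4.2), (4.4) and Lemma 4.3, $\mu(1_{\mathfrak g\le z})\le Cz^\gamma<1$ for small $z$. So $\sigma_\parallel>0$.

The kernel $A$ depends only on the unmarked tree and the numbers $\xi\cdot h_e$. Given these, the components of the marks orthogonal to $\xi$ are independent and uniform in centred $(d-1)$-dimensional balls. Writing $[o,Z_t]$ for the path in the tree, (4.7) gives
$$(d+1)\sigma_\perp^2=\lim_{t\to\infty}\frac1t\,\mathbb E\sum_{e\in[o,Z_t]}\big(1-(\xi\cdot h_e)^2\big). \tag{4.8}$$
The expected length of this path is at least $v_0t$, where $v_0=1/2$ in the directed case and $v_0=1/2-\theta$ in the symmetric case.

Let $\Lambda=\max_{y\in N(o)}|\xi\cdot X(y)|$. Each arc of the path with $|\xi\cdot h_e|>z$ was crossed from a vertex where $\Lambda>z$. Hence, with a structural $C$,
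$$(d+1)\sigma_\perp^2\ge(1-z^2)\big(v_0-C\,\mathbb P(\Lambda>z)^\gamma\big)\qquad(0<z<1). \tag{4.9}$$
The right side is positive for $z$ close to one. □

**Definition** The effective exponent is
$$q=1+\sigma_\parallel^2/\sigma_\perp^2. \tag{4.10}$$

Extend $\Sigma$ to $\xi\ne0$ by homogeneity of degree zero. Where $\nabla\varphi\ne0$, set
$$\mathcal L\varphi=\operatorname{tr}\big(\Sigma(\nabla\varphi)D^2\varphi\big)=\sigma_\perp^2\big(\Delta\varphi+(q-2)\Delta^N_\infty\varphi\big).$$

### 4.4 Second-order expansion

For $\xi\ne0$ and a symmetric matrix $M$, define a function on the tree by
$$\Psi(y)=\xi\cdot X(y)+\frac\varepsilon2X(y)\cdot MX(y)+\chi_t\big(y,\xi+\varepsilon MX(y)\big).$$
Here $\chi_t(y,\xi)$ is the value of $\chi_t(\xi)$ at $y$.

**Lemma 4.6** *There are $K$ and $c_2,\eta_1\in(0,1/2)$, depending only on $p,k,d$, with the following property. Let $t=\lceil K\ln(1/\varepsilon)\rceil$ and $s=\lfloor c_2\ln(1/\varepsilon)\rfloor$. For small $\varepsilon$, locally uniformly in $\xi\ne0$ and $M$,*
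$$\mathbb P\Big(\big|T^{s+1}\Psi(o)-T^s\Psi(o)-\tfrac\varepsilon2\operatorname{tr}(\Sigma(\xi)M)\big|>\varepsilon^{1+\eta_1}\Big)\le\varepsilon^{\eta_1}, \tag{4.11}$$
$$\mathbb P\big(|\chi_{t+1}(\xi)-\chi_t(\xi)|>\varepsilon\big)\le\varepsilon^{4/\gamma}. \tag{4.12}$$

**Proof** For large $K$, (4.12) follows from (4.3) and Markov's inequality.

Put $\nu=\gamma/(160d)$ and $R(\zeta)=\chi_t(\xi+\zeta)-\chi(\xi)-\zeta\cdot\phi$. For large $K$, Lemma 4.4 and (4.3) give
$$\mathbb E|R(\zeta)|\le\varepsilon^{1+10d\nu}\qquad\text{for }|\zeta|\le\varepsilon|M|(s+1).$$
Cover this ball of values of $\zeta$ by a net of mesh $\varepsilon^{1+2\nu}$ with at most $\varepsilon^{-3d\nu}$ points. Call a vertex *good* if, at that vertex,
$$|R|\le\varepsilon^{1+2\nu}\ \text{on the net},\qquad|\phi|\le\varepsilon^{-\nu/2},\qquad\mathfrak g\ge\varepsilon^{1/2}.$$
The root is good with probability at least $1-C\varepsilon^\nu$. If $c_2$ is small, (4.1) shows that all vertices of $\mathcal B_{s+1}$ are good with probability at least $1-\varepsilon^{\nu/4}$. We work on this event.

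The map $\zeta\mapsto R(\zeta)$ has Lipschitz constant at most $t+|\phi|$. At good vertices it is therefore bounded by $\varepsilon^{1+\nu}$ on the whole ball. Thus, on $\mathcal B_{s+1}$,
$$|\Psi-u-\varepsilon Q|\le\varepsilon^{1+\nu},\qquad Q=\tfrac12X\cdot MX+\phi\cdot MX=\tfrac12\Phi\cdot M\Phi-\tfrac12\phi\cdot M\phi.$$
Also $\varepsilon|Q|<\frac12\varepsilon^{1/2}$ there. A perturbation of this size does not change the order of the neighbours of a good vertex. By induction, $T^j(u+\varepsilon Q)=u+\varepsilon A^jQ$ on $\mathcal B_{s+1-j}$. As $T$ is non-expansive,
$$\big|T^{s+1}\Psi(o)-T^s\Psi(o)-\varepsilon A^s(A-I)Q(o)\big|\le2\varepsilon^{1+\nu}.$$

Finally, since $A\Phi=\Phi$,
$$(A-I)Q=\tfrac12\operatorname{tr}(M\Gamma)-\tfrac12(A-I)(\phi\cdot M\phi).$$
This is a field in $\mathcal F$ whose $\mu$-mean is $\frac12\operatorname{tr}(\Sigma M)$. By (4.4), $A^s(A-I)Q$ is within $Ce^{-cs}$ of that number in $L^1$. Markov's inequality gives (4.11) for small $\eta_1$. □

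## 5 Connection with the local PDE

### 5.1 Consistency after correction

**Proposition 5.1** *There are $a,\eta_2>0$, depending only on $p,k,d$, such that the following holds under (2.4). Let $D\subset(0,1)^d$ be compact, and let $\varphi$ be $C^3$ with $\nabla\varphi\ne0$ near $D$. Then w.h.p. there is a function $\psi$ on the vertices within distance $\varepsilon$ of $D$ such that*
$$|\psi-\varphi|\le\varepsilon^{\eta_2},\qquad\text{and}\qquad\big|\varepsilon^{-2}\Delta^N_{G_n,p}\psi-\mathcal L\varphi\big|\le\varepsilon^{\eta_2}\ \text{ on }V_n\cap D.$$
*The deterministic function $\varphi$ may depend on $n$, provided its $C^3$ norm and $1/|\nabla\varphi|$ stay bounded on a fixed neighbourhood of $D$.*

**Proof** Take $a\le1/(8d)$; we shall decrease it finitely many times. Put $\delta_n=n^{-1/(4d)}\le\varepsilon^2$. Since $V_n$ is evenly spread, every window has $(1+O(\delta_n))n_0$ points, where $n_0=\min|\mathcal W(x)|\ge cn^{7/8}$. By Lemma 3.1, $G_n$ is w.h.p. $m$-sparse with $m=n_0/(10k)$.

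Take $s,t$ from Lemma 4.6. Everything below takes place within distance $O(\varepsilon\ln n)=o(1)$ of $D$.

*Step 1: coupling with the tree.* Give the arc $(x,y)$ the mark $(y-x)/\varepsilon$. Fix $j$, and consider the graph balls of radius $s+t+2$ about $j$ given distinct vertices. We claim that they can be coupled with $j$ independent copies of the tree so that, except with probability $n^{-1/(10d)}$, the balls are isomorphic and corresponding marks differ by at most $\delta_n$.

Explore the balls one vertex at a time, revealing all arcs at that vertex. Stop if more than $\delta_n^{-1/2}$ vertices have been seen. Given the past, the unrevealed choices of different vertices are independent, and uniform among the unexplored points of their windows. So a new arc meets a vertex already seen with probability $O(\delta_n^{-1/2}/n_0)=O(\delta_n)$. Each unseen point of the current window sends an arc to the current vertex independently, with probability $(1+O(\delta_n))k/n_0$.

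In the mark of each new arc, replace the new vertex by a uniform point of its cell. This moves the mark by at most $\delta_n$. By Poisson approximation, the resulting family of marked arcs is within $O(\delta_n)$, in total variation, of the offspring law of the tree. The balls in the trees have expected total size at most $jC^{s+t+2}$. The coupling therefore fails with probability $O(jC^{s+t+2}\delta_n^{1/2})$. For small $a$, this proves the claim.

*Step 2: the exceptional sets.* Define $\chi_t(x,\xi)$ on $G_n$ by the same formula as on the tree, using these marks. The two deterministic bounds of Lemma 4.2 remain valid. Put
$$\psi_0(x)=\varphi(x)+\varepsilon\chi_t(x,\nabla\varphi(x)),\qquad\psi_i=T^i\psi_0,\qquad R_i=\varepsilon^{-2}(\psi_{i+1}-\psi_i).$$
By (2.5), $R_{i+1}=A_iR_i$ with $A_i$ admissible. Let
$$S_1=\big\{x:|R_s(x)-\tfrac12\mathcal L\varphi(x)|>2\varepsilon^{\eta_1}\big\},\qquad S_2=\big\{x:|\chi_{t+1}-\chi_t|(x,\nabla\varphi(x))>2\varepsilon\big\}.$$

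Suppose that the coupling at $x$ succeeds, and take $\xi=\nabla\varphi(x)$ and $M=D^2\varphi(x)$. By Taylor's formula and non-expansiveness, $\varepsilon^{-1}(\psi_0-\varphi(x))$ differs from $\Psi$ by $O(t^3\varepsilon^2)$ on the ball of radius $s+1$. Likewise $\chi_t$ and $\chi_{t+1}$ at $x$ differ from their tree versions by $O(t\varepsilon^2)$. So $x\in S_1$ implies the event in (4.11), and $x\in S_2$ implies the event in (4.12).

Put $\pi_1=\varepsilon^{\eta_1}$ and $\pi_2=\varepsilon^{4/\gamma}$. Let $P_i$ be the proportion of the vertices of a given Euclidean ball of radius $\varepsilon$ that lie in $S_i$. By Step 1,
$$\mathbb EP_i^{\,j}\le\pi_i^j+2n^{-1/(10d)}.$$
Fix $j\ge2(d+1)/\eta_1$, and then take $a$ so small that $n^{-1/(10d)}\le\pi_2^j$. Markov's inequality gives $\mathbb P(P_i>\sqrt{\pi_i})\le3\varepsilon^{d+1}$. We take a union bound over a covering by $O(\varepsilon^{-d})$ balls. W.h.p., for every $\tau\ge1$, every Euclidean ball of radius $\tau\varepsilon$ then contains at most $C\tau^d\sqrt{\pi_i}\,m$ points of $S_i$.

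*Step 3: removing their effect.* On $N(x)$, replacing $\nabla\varphi(y)$ by $\nabla\varphi(x)$ and $\varphi$ by its affine approximation changes $\psi_0$ by $O(\varepsilon^2t)$. Hence $|R_0|\le Ct+C\varepsilon^{-1}1_{S_2}$, and so
$$|R_s-\tfrac12\mathcal L\varphi|\le2\varepsilon^{\eta_1}+Ct\,1_{S_1}+C\varepsilon^{-1}\mathcal M^s1_{S_2}.$$
Choose an integer $\tau=O(\ln n)$ with $\tau\ge s$ and $4m(1-\lambda)^\tau\le1/n$. The function $\mathcal L\varphi$ is Lipschitz, so for $x\in V_n\cap D$,
$$|R_{s+\tau}(x)-\tfrac12\mathcal L\varphi(x)|\le2\varepsilon^{\eta_1}+C\varepsilon\tau+Ct\,\mathcal M^\tau1_{S_1}(x)+C\varepsilon^{-1}\mathcal M^{s+\tau}1_{S_2}(x).$$
Only the points of $S_1$ and $S_2$ within distance $2\tau\varepsilon$ of $x$ matter here. By (3.3) and Step 2, the last two terms are at most
$$Ct\big(n^{-1}+\tau^{d\gamma}\varepsilon^{\gamma\eta_1/2}\big)+C\varepsilon^{-1}\big(n^{-1}+\tau^{d\gamma}\varepsilon^2\big).$$
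By (2.4), $\tau\le C\varepsilon^{-a}$. For small $a$, the total error is thus bounded by a fixed positive power of $\varepsilon$.

Take $\psi=\psi_{s+\tau}$. Then $\varepsilon^{-2}\Delta^N_{G_n,p}\psi=2R_{s+\tau}$ and $|\psi-\varphi|\le C\varepsilon(t+s+\tau)$, as required. □

### 5.2 Study of the Dirichlet problem

**Proof of Theorem 1** We use the following consequence of monotonicity, and its mirror image:

(∗) If $\Delta^N_{G_n,p}\psi(x)<0=\Delta^N_{G_n,p}f_n(x)$, then $f_n-\psi$ is larger at some neighbour of $x$ than at $x$.

*Existence and uniqueness.* For $z\in\partial\Omega$, choose a closed exterior ball, with centre $z_0$ and radius $r_0$, that meets $\overline\Omega$ only at $z$. For a large exponent $b$, the function
$$\varphi_z(x)=r_0^{-b}-|x-z_0|^{-b}$$
satisfies $\mathcal L\varphi_z<0$ on $\overline\Omega$. By Proposition 5.1, w.h.p. there is $\psi$ close to $\varphi_z$ with $\Delta^N_{G_n,p}\psi<0$ in $V_n\cap\Omega$.

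Every vertex of $\Omega$ then has a neighbour at which $\psi$ is smaller. So some path leads from it out of $\Omega$ in at most $n$ steps. By (2.5), the $n$-th iterate of $\mathrm{NLA}$, with the values outside $\Omega$ held fixed, is a contraction of ratio at most $1-(\beta/n)^n$. This gives existence, uniqueness, convergence of the iteration, and $|f_n|\le\|g\|_\infty$.

*Convergence.* We shall apply Proposition 5.1 to a countable deterministic family of pairs $(\varphi,D)$. Every subsequence has a further subsequence along which, almost surely, the conclusion for each pair eventually holds. It suffices to prove uniform convergence along such a subsequence. Let $\overline f(x)$ and $\underline f(x)$ be the upper and lower limits of $f_n(y)$ as $n\to\infty$ and $y\to x$.

For $z\in\partial\Omega$ and $j\ge1$, choose $C_{z,j}>0$ with $|g-g(z)|\le1/j+C_{z,j}\varphi_z$ on $\overline\Omega$. For each $j$, finitely many of the sets $\{C_{z,j}\varphi_z<1/j\}$ cover $\partial\Omega$. We put the corresponding pairs $(\varphi_z,\overline\Omega)$ in our family. For these, (∗) gives
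$$g(z)-1/j-C_{z,j}\varphi_z\le\underline f\le\overline f\le g(z)+1/j+C_{z,j}\varphi_z\qquad\text{on }\overline\Omega.$$
Hence $\overline f=\underline f=g$ on $\partial\Omega$.

We also put in the family all rational quadratic polynomials on rational closed balls $D\subset\Omega$ on which their gradient does not vanish. Suppose that $\overline f-\varphi$ has a local maximum at $x_0\in\Omega$, with $\varphi\in C^2$, $\nabla\varphi(x_0)\ne0$ and $\mathcal L\varphi(x_0)<0$. Replace $\varphi$ by its Taylor polynomial plus a small multiple of $|x-x_0|^2$, and then perturb the coefficients. We obtain a pair $(\tilde\varphi,D)$ in the family with
$$\mathcal L\tilde\varphi<0\ \text{on }D,\qquad\max_D(\overline f-\tilde\varphi)>\max_{\partial D}(\overline f-\tilde\varphi).$$
Let $\psi$ be the corrected version of $\tilde\varphi$. For infinitely many $n$, the maximum of $f_n-\psi$ over $V_n\cap D$ is attained at distance more than $\varepsilon$ from $\partial D$. This contradicts (∗).

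So $\overline f$ is a viscosity subsolution of (1.1), and likewise $\underline f$ is a supersolution. By the results of [14] recalled in Section 1.2, $\overline f=\underline f$ is the unique $q$-harmonic function with boundary values $g$. Equality of the two limits implies uniform convergence.

*Rate.* Under the additional assumption on $g$, take $\varphi_\pm=g\mp\varepsilon^{\eta_2/2}g^2$. Then
$$\mathcal L\varphi_\pm=\mp2\varepsilon^{\eta_2/2}\sigma_\parallel^2|\nabla g|^2.$$
The corrected functions are w.h.p. a strict supersolution and a strict subsolution. By (∗), $|f_n-g|\le C\varepsilon^{\eta_2/2}$, and we take $\eta=\eta_2/3$. □

### 5.3 Study of the exponent

**Proof of Theorem 2** Let $|\xi|=1$.

*Part 1.* Each $\chi_t$ is continuous in $p$, and (4.3) is locally uniform in $p$. So $\chi$ is continuous in probability. Since $\mathfrak g>0$ almost surely, so is $A$. Hence $\mathbb EX(Z_t)^{\otimes2}$ is continuous in $p$ for each $t$. By (4.7) and Lemma 4.5, $q$ is continuous. For $p=2$, the kernel $A$ does not depend on $\xi$, so $\sigma_\parallel=\sigma_\perp$.

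For the other two parts, the structural constants do not depend on $k$ or $d$. Put $\Gamma_1=\sum_yA(o,y)(\xi\cdot X(y))^2$. Since $\xi\cdot\Phi=\xi\cdot X+\chi$, Minkowski's inequality, (4.3) and (4.4) give
$$\big|\sigma_\parallel-\mu(\Gamma_1)^{1/2}\big|\le2\|\chi\|_{(2)}\le C[\chi_1]_2. \tag{5.1}$$

*Part 2.* Suppose that uniformly bounded fields $f$, depending on $k$, satisfy $\mathbb P(|f|>z)\le C_ze^{-c_zk}$ for each $z>0$. Then $[f]_r\to0$, because $\gamma k\to\infty$.

The root has at least $k$ neighbours, with independent uniform positions. So this observation applies to $\chi_1$, and $\|\chi\|_{(2)}\to0$. It also applies to $\Gamma_0-\upsilon/2$, where
$$\Gamma_0=\sum_yA[\xi\cdot X](o,y)\,(\xi\cdot X(y))^2,\qquad\upsilon=\frac\beta{d+2}+\alpha\,1_{p>2}.$$
Indeed, the empirical mean square of the values $\xi\cdot X(y)$ concentrates at $1/(d+2)$, their extremes at $\pm1$, and their middle values at $0$.

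If $y$ has a given rank for $u$, then $\xi\cdot X(y)$ is within $2\max_{N(o)}|\chi|$ of the value of $\xi\cdot X$ with that rank. An admissible kernel can put mass at least $\alpha/4$ on any chosen neighbour. Therefore
$$|\Gamma_1-\Gamma_0|\le2\alpha\max_{N(o)}|\chi|\le8\mathcal M|\chi|. \tag{5.2}$$
As $\mu(\mathcal M|\chi|)\le\|\chi\|_{(1)}\to0$, we get $\mu(\Gamma_1)\to\upsilon/2$. By (5.1), $\sigma_\parallel^2\to\upsilon/2$.

Now sum $1-(\xi\cdot h_e)^2$ over all crossings of arcs by the walk. The expected sum per unit time tends to $\frac12-\mu(\Gamma_1)$. In the directed case the walk never returns along an arc, so this is the limit in (4.8).

In the symmetric case with $p\ge2$, we must subtract twice the contribution of the steps towards $o$. The steps coming from the mean contribute at most $1/k$ per unit time. Those coming from the midrange contribute $o(1)$, by the comparison used in (5.2), because the extreme values of $\xi\cdot X$ concentrate at $\pm1$.

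In both cases $(d+1)\sigma_\perp^2\to(1-\upsilon)/2$. Thus
$$q\to1+\frac{(d+1)\upsilon}{1-\upsilon}=q_\infty(p,d).$$
The map $p\mapsto q_\infty(p,d)$ is an increasing bijection of $(1,\infty)$ that fixes $2$. The last assertion follows from part 1 and the intermediate value theorem.

*Part 3.* The standard bound for a coordinate of a uniform point in the ball gives $\mathbb P(\Lambda>z)\le4ke^{-dz^2/2}$. Since $(4k)^\gamma\le C$, we have $[\Lambda]_2\le C(\gamma d)^{-1/2}$. Also $|\chi_1|\le\Lambda$ and $\Gamma_1\le\Lambda^2$. So (4.2), (4.4) and (5.1) give
$$\sigma_\parallel^2\le C\,\frac{\ln k}d.$$
On the other hand, $\mathbb P(\Lambda>1/2)^\gamma\le Ce^{-\gamma d/8}$. If $d\ge C_p\ln k$ with $C_p$ large, (4.9) with $z=1/2$ gives $\sigma_\perp^2\ge c/d$. The bound on $q$ follows from (4.10), after increasing $C_p$. □

## 6 Conclusion

On unweighted random non-local graphs with a fixed number $k\ge3$ of choices per vertex, and under (2.2) and (2.4), the game $p$-Laplacian approximates a $q$-Laplace equation. Sparsity preserves the form of the equation but changes its exponent. The number $q-1$ is the ratio of the diffusivities of the linearized walk along and across the gradient.

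Several cases are not covered. In the symmetric case with $p\le4(k-1)/(3k-4)$, the median can give one neighbour weight at least $1/2$, and our barrier fails. We have not treated the endpoints $p=1$ and $p=\infty$, non-constant weights, or non-uniform densities. Finally, the proof needs wide windows, so that the graph is locally a tree. It does not apply to geometric $k$-nearest-neighbour graphs.
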